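\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\ve}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\Raid}{\mathcal R_{\rm aid}}
\newcommand{\Rrot}{\mathcal R_{\rm rot}}
\newcommand{\Rpos}{\mathcal R_{\rm pos}}

\begin{document}
\title{Minimax Drift of Stereo Visual Odometry:\\ Irreducible Bias and a Logarithmic Feature Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the worst-case error of stereo visual odometry must grow with the number $T$ of keyframes. The model has a rectified rig, bounded steps, correct matches, tracks of bounded length, and independent Gaussian image noise of known variance. Scenes are distant and well conditioned, their depth ratio is bounded, and their disparities are at least a fixed fraction of the noise level. Let $N$ be the number of new features per keyframe times the squared signal-to-noise ratio of the smallest disparity. We prove nonasymptotic upper and lower bounds on the minimax attitude and position errors, which agree up to constant factors and a constant in one exponent. They reveal a threshold at $N\asymp\log T$. Above it, a recursive perspective-n-point estimator that uses only the latest keyframe has optimal-order drift. For $N=o(\log T)$, every algorithm has position error $T^{1-o(1)}$, even if it is given the exact attitude. With exact attitude, the drift can nevertheless be made sublinear. In that case, for fixed sensor parameters and arbitrary scenes of depth ratio $\kappa$, we also find the exact constant: the minimax error is $T\rho^{-(1+o(1))\log T/\log\log T}$, where $\rho=(\sqrt\kappa+1)/(\sqrt\kappa-1)$.
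\end{abstract}

\section{Introduction}
Stereo visual odometry (VO) recovers the trajectory of a moving camera pair by composing the relative poses of successive keyframes (KFs). It is judged by its drift, the error left after many compositions. The statistical theory of pose estimation usually studies a different limit, in which there is one pose and the number $n$ of features tends to infinity~\cite{cpnp,twoview}.

Zeng \emph{et al.}~\cite{source} brought this theory to large-scale localization. Their CurrentFeature Odometry tracks each frame against points triangulated in the latest KF, using a bias-eliminated perspective-n-point (PnP) estimator. They prove $\sqrt n$-consistency, taking the triangulation errors to have zero mean and known covariance, and they report less drift than leading map-based systems.

Consistency, however, does not determine drift. On a robot, $n$ is limited while the number $T$ of KFs keeps growing. Translation errors with standard deviation $n^{-1/2}$ and mean $1/n$ can add up to $\sqrt{T/n}+T/n$, and the bias takes over at $T\approx n$. Three questions follow. Is linear drift a defect of our algorithms, or is it forced by the data? How many features does a trajectory of a given length require? Can an estimator that discards the map be optimal?

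This paper answers these questions in the minimax sense, for the perspective model and assumptions of Section~\ref{overview}. Let $\ve$ be the baseline divided by the largest depth, let $\sigma=O(\ve)$ be the known noise level, and put $N=n\ve^2/\sigma^2$. There are three contributions.

\begin{itemize}
\item A drift law for attitude and position is proved, uniformly in $n,T,\sigma,\ve$ (Theorem~\ref{main}). Its upper and lower bounds agree up to constant factors and a constant in one exponent. Besides the familiar random-walk term, it contains a bias term that no algorithm can remove. This term is negligible when $N\ge C\log T$ and nearly linear in $T$ when $N=o(\log T)$.
\item A recursive PnP estimator is constructed whose estimate of the projection matrix has bias exponentially small in $N$ (Theorem~\ref{onestep}). It gives all the upper bounds of the law using only the latest KF. The drift stays of random-walk order up to $T=e^{cN}$. In this range, a map with tracks of bounded length can gain only a constant factor.
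\item For known attitude, fixed sensor parameters and scenes with no conditioning assumption, the constant in the exponent is found exactly (Theorem~\ref{sharp}). It depends only on the ratio of the largest depth to the smallest.
\end{itemize}

\textbf{Notations:} Entries and subvectors are written $[v]_i$ and $[v]_{i:j}$, and $v^h=(v^\top,1)^\top$. A superscript $o$ marks a noise-free quantity and a hat marks an estimate. The vectors $e_1,e_2,e_3$ are the standard basis of $\mathbb R^3$. Matrices carry the Frobenius norm, and $\|\nu\|$ is the total mass of $|\nu|$ for a signed measure $\nu$. Logarithms are natural.

\section{Related work}
Work on drift falls into two groups: error propagation and bias correction. In the first, Olson \emph{et al.}~\cite{olson} traced superlinear growth of the position error to attitude errors, and suppressed it with an orientation sensor. Knuth and Barooah~\cite{knuth} bounded the bias and variance of the composed position when the error laws of the relative poses are given. Such analyses describe a chosen estimator and do not limit what another could extract from the images.

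The second group studies the bias of long-range triangulation~\cite{sibley} and of the resulting motion estimates~\cite{dubbelman,farboud}, and reduces it by approximate corrections. Consistent estimators of a single pose or fundamental matrix appear in~\cite{kukush,cpnp,twoview,source}. We know of no earlier minimax bounds for stereo drift, and of no earlier proof that part of its bias is irreducible.

Our tools come from statistics. Polynomial approximation paired with moment-matching priors is due to Lepski \emph{et al.}~\cite{lns} and Cai and Low~\cite{cailow}. Wu and Yang used the Chebyshev approximation of $1/x$ in this way~\cite{unseen}, and Lemma~\ref{matching} is a standard bound~\cite{cailow,wuyang}. High-order correction of incidental-parameter bias is also studied for panel data~\cite{dhaene}. We use Stefanski's unbiased estimator of a polynomial~\cite{stefanski}, Gaussian data splitting~\cite{thinning}, the contraction argument of randomized Kaczmarz methods~\cite{kaczmarz}, and a two-phase step size as in~\cite{stich}. The attitude lower bound uses a two-view ambiguity of the classical kind~\cite{horn}. Stereo resolves this ambiguity in each noise-free frame. We show that it still produces irreducible drift.

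\section{System overview}\label{overview}
\subsection{Measurement model}
The rig is calibrated and rectified, and its baseline is the unit of length. A point with coordinates $p$ in the left camera of KF $k-1$ has coordinates $R_kp+t_k$ in that of KF $k$. The attitude and position are
\[
W_k=W_{k-1}R_k^\top,\qquad \xi_k=\xi_{k-1}-W_kt_k,\qquad W_0=I,\quad \xi_0=0 .
\]
A landmark with coordinates $p$ in a KF has disparity $d^o=1/[p]_3$, left image $y^o=[p]_{1:2}/[p]_3$ and right image $x^o=y^o-(d^o,0)^\top$. Every measured image point carries independent $\mathcal N(0,\sigma^2I_2)$ noise, with $\sigma>0$.

At each KF $k<T$, a \emph{cohort} of $n$ new landmarks is detected. It is measured, with correct matches, in both images of KFs $k,\dots,\min\{k+L,T\}$ and in no others. Thus $L=1$ is frame-to-frame odometry, and larger $L$ permits a local map. Poses and landmarks are unknown and deterministic.

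Consider step $k$ and a landmark detected at KF $k-1$. Let $X=(y,x,z)\in\mathbb R^6$ collect its two images in KF $k-1$ and its left image $z$ in KF $k$. With $d=[y-x]_1$ and $q=(y^\top,1,d/\ve)^\top$, define the PnP regressor
\[
H(X)=\big[\,I_2\otimes q^\top,\ -z\,(y^\top,d/\ve)\,\big]\in\mathbb R^{2\times11},\qquad M=H^\top H,\qquad m=H^\top z .
\]
A trajectory with its landmarks is \emph{admissible} if the following hold.
\begin{itemize}
\item[(A1)] Every step has $\|t_k\|\le1$ and $[R_k]_{33}\ge1/2$.
\item[(A2)] In every KF that measures it, a landmark has $\|y^o\|\le1$ and $\ve\le d^o\le\kappa\ve$.
\item[(A3)] Every cohort satisfies $\frac1n\sum_{i=1}^nM(X_i^o)\succeq\gamma I_{11}$.
\end{itemize}
Assumption (A3) is a quantitative form of the rank condition of linear PnP.

\subsection{The drift law}
\begin{definition}[Minimax drift]
Set
\[
\Rrot=\inf\sup\big(\E\|\hat W_T-W_T\|^2\big)^{1/2},\qquad \Rpos=\inf\sup\big(\E\|\hat\xi_T-\xi_T\|^2\big)^{1/2}.
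\]
The suprema are over admissible trajectories. The infima are over all estimators, possibly randomized, that see all measurements and know the model parameters. The aided drift $\Raid$ is defined like $\Rpos$, but the estimator is also given $W_1,\dots,W_T$.
\end{definition}

Let $N=n\ve^2/\sigma^2$, and define $\Lambda\ge N$ and $\cD_a$ by
\begin{equation}\label{defD}
(\Lambda/N)^{\Lambda}=T,\qquad \cD_a=\sqrt{T/N}+Te^{-a\Lambda}.
\end{equation}
The number $\Lambda$ increases with $T$. Since $\Lambda\log(\Lambda/N)\ge\Lambda-N$, we have $N\le\Lambda\le N+\log T$. For fixed $N$, $\Lambda\sim\log T/\log\log T$.

\begin{theorem}\label{main}
There are absolute constants $\gamma_0,\ve_0\in(0,1)$ with the following property. Fix $\kappa\ge4$, $0<\gamma\le\gamma_0$, $\lambda>0$ and $L\ge1$. There are $c,C>0$, depending only on these four numbers, such that for all $n\ge16$, $T\ge2L$, $\ve\le\ve_0$ and $\sigma\le\lambda\ve$,
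\begin{align}
c\,\cD_C&\le\Raid\le C\,\cD_c,\label{lawaid}\\
c\min\{1,\ve\cD_C\}&\le\Rrot\le C\min\{1,\ve\cD_c\},\label{lawrot}\\
c\min\{T,(1+\ve T)\cD_C\}&\le\Rpos\le C\min\{T,(1+\ve T)\cD_c\}.\label{lawpos}
\end{align}
\end{theorem}

The upper bounds are proved in Section~\ref{backend} and the lower bounds in Section~\ref{lower}. Through Section~\ref{lower}, $c$ and $C$ denote positive constants that depend only on $\kappa,\gamma,\lambda,L$ and may change between occurrences. We often use $N\ge n/\lambda^2\ge c$.

\begin{corollary}\label{threshold}
Let $n,T,\sigma,\ve$ vary subject to the hypotheses of Theorem~\ref{main}.
\begin{itemize}
\item[(a)] If $N\ge C\log T$, then \eqref{lawaid}--\eqref{lawpos} hold with $\sqrt{T/N}$ in place of both $\cD_c$ and $\cD_C$.
\item[(b)] If $T\to\infty$, then $\Raid=o(T)$. If also $N=o(\log T)$, then $\Raid$ and $\Rpos$ are $T^{1-o(1)}$.
\item[(c)] Let $\ve\to0$. If $N\ge C\log(1/\ve)$ and $T=o(N/\ve^2)$, then $\Rrot\to0$. If $N=o(\log(1/\ve))$ and $T\ge\ve^{-1-a}$ for a fixed $a>0$, then eventually $\Rrot\ge c$ and $\Rpos\ge cT$.
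\end{itemize}
\end{corollary}
\begin{proof}
In (a), $Te^{-c\Lambda}\le Te^{-cN}\le C\sqrt{T/N}$. In (b), the identity $\Lambda\log(\Lambda/N)=\log T$ and $N\ge c$ force $\Lambda\to\infty$. They also force $\Lambda=o(\log T)$ when $N=o(\log T)$. In the first case of (c), $\ve\cD_c\le o(1)+Ne^{-cN}/\ve\to0$. In the second, $\ve\cD_C\ge\ve T^{1-o(1)}\ge1$.
\end{proof}

Part (c) concerns the range of unaided VO. The random-walk term alone suggests that the attitude survives for about $N/\ve^2$ steps. Below the threshold it is lost within $\ve^{-1-o(1)}$ steps, a distance not much larger than the depth of the scene.

\section{Back end}\label{backend}
\subsection{Bias-eliminated measurement equations}
Fix one step $(R,t)$ and its cohort $X_1,\dots,X_n$. The projection matrix
\[
P=[A,b]=[R,\ve t]/[R]_{33}
\]
has $[P]_{33}=1$. Let $\theta^o\in\mathbb R^{11}$ list its other entries row by row. Then
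\begin{equation}\label{residual}
z-H(X)\theta^o=z[Pq]_3-[Pq]_{1:2},\qquad Pq=(Ry^h+d\,t)/[R]_{33}.
\end{equation}
This residual vanishes at $X_i^o$. It is a quadratic polynomial in $X$ whose coefficients are bounded \emph{independently of $\ve$}. This is why rotation can be estimated more accurately than translation by a factor $\ve$.

Let $r\ge2$ be even, and put $s^2=(r+1)\sigma^2$ and $\eta=s/\ve$, so that $\eta^2=(r+1)n/N$. Draw independent standard normal vectors $\zeta_{i0},\dots,\zeta_{ir}$ with average $\bar\zeta_i$, and form the copies
\[
X_i^{(l)}=X_i+s(\zeta_{il}-\bar\zeta_i),\qquad l=0,\dots,r.
\]
They are jointly Gaussian, and distinct copies have cross-covariance $(\sigma^2-s^2/(r+1))I=0$. Hence they are independent with law $\mathcal N(X_i^o,s^2I_6)$.

For a polynomial $F$, define $F^{\rm BE}(X)=\E_\zeta F(X+\mathrm is\zeta)$, where $\zeta$ is standard normal. For degree at most four this is $F-\frac{s^2}2\Delta F+\frac{s^4}8\Delta^2F$, with $\Delta$ the Laplacian. Let $\zeta'$ be an independent standard normal vector. The coordinates of $Z=s(\zeta'+\mathrm i\zeta)$ are independent and rotation invariant in $\mathbb C$, so every nonconstant monomial in $Z$ has mean zero. Together with Jensen's inequality, this gives
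\begin{equation}\label{wick}
\E F^{\rm BE}(X^o+s\zeta')=F(X^o),\qquad \E\|F^{\rm BE}(X^o+s\zeta')\|^2\le\E\|F(X^o+Z)\|^2 .
\end{equation}
We have $\|H(X_i^o+Z)\|\le C(1+\|Z\|/\ve)^2$, and the residual \eqref{residual} at $X_i^o+Z$ is at most $C\|Z\|(1+\|Z\|)$. Write $g=m^{\rm BE}-M^{\rm BE}\theta^o$. On any copy of feature $i$, \eqref{wick} yields
\begin{equation}\label{moments}
\E M^{\rm BE}=M(X_i^o),\quad \E g=0,\quad \E\|M^{\rm BE}\|^2\le C(1+\eta)^8,\quad \E\|g\|^2\le C\ve^2(1+\eta)^8 .
\end{equation}

\subsection{Recursive bias-eliminated PnP}
Inverting the average of the matrices $M^{\rm BE}$ would bring bias back, because inversion is nonlinear. We instead use a recursion in which every random factor appears only once.

For initialization, let $\tilde y_i,\tilde z_i$ be the unit vectors along $y_i^h,z_i^h$ in copy $0$. Let $R_*$ minimize $\sum_i\|\tilde z_i-R_*\tilde y_i\|^2$ over $SO(3)$. Read $\theta_0$ from the eleven free entries of $[R_*,0]/\max\{[R_*]_{33},1/2\}$.

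By (A2), $0\preceq M(X_i^o)\preceq\bar\gamma I$ with $\bar\gamma=5+3\kappa^2$. Put $n_0=\lceil\gamma n/(2\bar\gamma)\rceil$ and $J=rn_0/2$. We make $r$ passes. Pass $l$ draws $n_0$ features uniformly without replacement, independently of everything else, and uses their $l$-th copies. If $X$ is the copy used at the $j$-th draw overall, set
\begin{equation}\label{recursion}
\theta_j=\theta_{j-1}+\alpha_j\big(m^{\rm BE}(X)-M^{\rm BE}(X)\theta_{j-1}\big),\qquad j=1,\dots,2J .
\end{equation}
For $1\le j\le J$, the step sizes are
\[
\alpha_j=\alpha,\qquad \alpha_{J+j}=\frac4{\gamma(j+j_0)},\qquad j_0=\frac4{\gamma\alpha}.
\]
Here $\alpha\le1/\bar\gamma$ is a small constant fixed below. The output is $\hat\theta=\theta_{2J}$.

\begin{theorem}\label{onestep}
Under the hypotheses of Theorem~\ref{main}, one can choose $r$ so that $\hat\theta$ costs $O(N+\log T)$ operations and, for every admissible step,
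\[
\|\E\hat\theta-\theta^o\|\le\ve\beta,\qquad \E\|\hat\theta-\theta^o\|^2\le\ve^2V,
\]
where $\beta\le Ce^{-c\Lambda}$ and $\sqrt{TV}+T\beta\le C\cD_c$.
\end{theorem}
\begin{proof}
Put $\delta_j=\theta_j-\theta^o$ and $U_j=\E\|\delta_j\|^2$, so that
\begin{equation}\label{error}
\delta_j=(I-\alpha_jM^{\rm BE})\delta_{j-1}+\alpha_jg .
\end{equation}

\emph{Initialization.} Write $\|\cdot\|_n$ for the root mean square over the features. Optimality of $R_*$ gives $\|(R_*-R)\tilde y\|_n\le2\|\tilde z-R\tilde y\|_n$, and hence
\[
\|(R_*-R)\tilde y^o\|_n\le2\|\tilde z-R\tilde y\|_n+2\|\tilde y-\tilde y^o\|_n .
\]
The vector $\tilde z_i^o$ points along $Ry_i^{oh}+d_i^ot$, so $\|\tilde z_i^o-R\tilde y_i^o\|\le2\kappa\ve$. Noise moves each unit vector by at most twice its own norm. The right side therefore has mean square at most $C(\ve^2+s^2)$. Applying (A3) to vectors supported on the first three coordinates gives $\frac1n\sum_i\tilde y_i^o\tilde y_i^{o\top}\succeq\frac\gamma2I$. So the left side is at least $c\|R_*-R\|$. Since $\|\delta_0\|\le C(\|R_*-R\|+\ve)$, we obtain $U_0\le C\ve^2(1+\eta)^2$.

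\emph{Bias.} Before any draw, fewer than $\gamma n/(2\bar\gamma)$ features have been used in the current pass. By (A3), the index $i_j$ drawn next satisfies
\begin{equation}\label{remaining}
\E\big[M(X_{i_j}^o)\mid\text{past}\big]\succeq\tfrac\gamma2I .
\end{equation}
Let $\bar\delta_j$ be the mean of $\delta_j$ given copy $0$ and all the indices. No copy is used twice, so \eqref{moments} and \eqref{error} give $\bar\delta_j=(I-\alpha_jM(X_{i_j}^o))\bar\delta_{j-1}$. As $\alpha_j\le1/\bar\gamma$,
\[
\|\bar\delta_j\|^2\le\|\bar\delta_{j-1}\|^2-\alpha_j\bar\delta_{j-1}^\top M(X_{i_j}^o)\bar\delta_{j-1}.
\]
The vector $\bar\delta_{j-1}$ depends only on $\delta_0$ and earlier indices. Thus \eqref{remaining} gives $\E\|\bar\delta_j\|^2\le(1-\alpha_j\gamma/2)\E\|\bar\delta_{j-1}\|^2$. Since $J\ge crn$,
\begin{equation}\label{bias}
\|\E\delta_{2J}\|\le C\ve(1+\eta)e^{-crn}.
\end{equation}

\emph{Second moment.} For any $r$, \eqref{moments} and \eqref{error} give $U_j+\ve^2\le C(1+\eta)^8(U_{j-1}+\ve^2)$. There are at most $rn$ draws, so for a constant $C_1\ge1$,
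\begin{equation}\label{crude}
U_{2J}\le\ve^2(2+\eta)^{C_1rn}.
\end{equation}
A better bound holds for $r=2\lceil N/n\rceil$, in which case $\eta^2\le2+3\lambda^2$. Expanding the square in \eqref{error} and using \eqref{moments} and \eqref{remaining}, we get
\[
U_j\le(1-\alpha_j\gamma)U_{j-1}+C\alpha_j^2(U_{j-1}+\ve^2)\le(1-\alpha_j\gamma/2)U_{j-1}+C\alpha_j^2\ve^2 .
\]
The last inequality fixes the constant $\alpha$. It follows that $U_J\le C\ve^2$. In the second phase, multiplying by $w_j=(j+j_0)(j+j_0-1)$ gives $w_jU_{J+j}\le w_{j-1}U_{J+j-1}+C\ve^2$. Summing over $j$,
\begin{equation}\label{fine}
U_{2J}\le C\ve^2/J\le C\ve^2/N .
\end{equation}

\emph{Choice of $r$.} Let $c_1=1/(8C_1)$ and $K=\max\{4,\lambda^2/c_1\}$. If $\Lambda\le KN$, take $r=2\lceil N/n\rceil$. Then \eqref{bias} and \eqref{fine} give $\beta\le Ce^{-c\Lambda}$ and $V=C/N$.

If $\Lambda>KN$, take $r=2\lceil c_1\Lambda/n\rceil$. Now $n\le\lambda^2N\le c_1\Lambda$, so
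\[
2c_1\Lambda\le rn\le4c_1\Lambda,\qquad \eta^2\le\Lambda/N,\qquad 2+\eta\le\Lambda/N .
\]
By \eqref{bias}, we can take $\beta\le C\sqrt\Lambda\,e^{-c\Lambda}$, which is at most $Ce^{-c\Lambda}$ after decreasing $c$. By \eqref{crude} and \eqref{defD}, we can take $V=(\Lambda/N)^{\Lambda/2}=\sqrt T$. In this case $\Lambda\le\log T$, so $\sqrt{TV}=T^{3/4}\le Te^{-\Lambda/4}$.

In both cases the cost is $O(rn)=O(\Lambda)$, counting a $3\times3$ singular value decomposition as one operation.
\end{proof}

\subsection{Pose composition}
Let $[\hat A,\hat b]$ be the matrix built from $\hat\theta$. Let $\hat R$ be a rotation nearest to $\hat A$, and put $\hat t=[\hat R]_{33}\hat b/\ve$. We compose these poses and project the final position onto the ball of radius $T$. The ball contains $\xi_T$, so the projection cannot increase the error. Different steps use different cohorts, so their estimates are independent.

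\begin{proof}[Proof of the upper bounds in Theorem~\ref{main}]
When the attitudes are given, use $\hat\xi_T=-\sum_kW_k[R_k]_{33}\hat b_k/\ve$ instead. By independence, its root mean square error (RMSE) is at most $\sqrt{TV}+T\beta$. This proves the upper bound in \eqref{lawaid}.

For the unaided case, write $\delta=\hat\theta-\theta^o$. The nearest-rotation map is bounded everywhere. It is smooth on $\{\det>0\}$, and $A$ ranges over a compact subset of that set. So, for any fixed smooth $\Phi$ and for all $\delta$, the difference $\Phi(\hat R)-\Phi(R)$ is $O(\|\delta\|)$ and equals a bounded linear function of $\delta$ plus $O(\|\delta\|^2)$.

Put $t^-=-R^\top t$ and $\hat t^-=-\hat R^\top\hat t$. With $\Phi(R)=[R]_{33}R^\top$,
\[
\ve(t^--\hat t^-)=(\Phi(\hat R)-\Phi(R))\,b+\Phi(\hat R)(\hat b-b).
\]
This expression is also $O(\|\delta\|)$, and it is linear in $\delta$ up to $O(\|\delta\|^2)$. Therefore each of $Y=(\hat R-R)/\ve$ and $Y=\hat t^--t^-$ satisfies
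\begin{equation}\label{Y}
\E\|Y\|^2\le CV,\qquad \|\E Y\|\le C(\beta+\ve V).
\end{equation}

The pose $(W_T,\xi_T)$ is the product of the maps $p\mapsto R_k^\top p+t_k^-$. Replacing the factors by their estimates one at a time gives, before the final projection,
\begin{align*}
\hat W_T-W_T&=\sum_{k=1}^T\hat W_{k-1}\big[(\hat R_k-R_k)^\top W_k^\top W_T\big],\\
\hat\xi_T-\xi_T&=\sum_{k=1}^T\hat W_{k-1}\big[(\hat R_k-R_k)^\top W_k^\top(\xi_T-\xi_k)+\hat t_k^--t_k^-\big].
\end{align*}
Each bracket is independent of the earlier steps, and $\hat W_{k-1}$ is orthogonal. After centering the brackets, the summands are martingale differences. By \eqref{Y} and $\|\xi_T-\xi_k\|\le T$, the two RMSEs are at most $C\ve G$ and $C(1+\ve T)G$, where
\[
G=\sqrt{TV}+T\beta+\ve TV .
\]
They are also at most $2\sqrt3$ and $2T$. If $\ve\sqrt{TV}\le1$, then $G\le2\sqrt{TV}+T\beta\le C\cD_c$. Otherwise $\ve\cD_c\ge c$, and the bounds $2\sqrt3$ and $2T$ suffice.
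\end{proof}

\section{Lower bounds}\label{lower}
\subsection{Ambiguous motions}
We build trajectories from \emph{blocks} of $L$ steps. In the block $(R,t,d)$, the rig rests for $L-1$ steps and then moves by $(R,t)$. Each of the $L$ cohorts detected before this move has its left images assigned cyclically to the grid
\[
(u,v)\in\{\pm\tfrac1{12},\pm\tfrac14\}^2,
\]
with disparities $d(u,v)$. Landmarks are labelled and are allowed to coincide.

Every track ends before the move of the next block. Hence the measurements of the cohorts of different blocks are independent, and their law depends only on their own block. Measurements cut off by the horizon may be given to the estimator, since this only helps it.

Let $Q$ be the rotation by $\phi=3\ve/\sqrt2$ about $(1,1,0)/\sqrt2$. For $w=(u,v,1)^\top$, put $w'=Qw$. Then $w'=w+\frac32\ve(1,-1,v-u)^\top+O(\ve^2)$. Define
\begin{equation}\label{profiles}
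\begin{aligned}
d_1&=[w']_1/[w']_3-u=\ve f_1+O(\ve^2), & f_1&=\tfrac32(1+u^2-uv),\\
d_2&=v[w']_3-[w']_2=\ve f_2+O(\ve^2), & f_2&=\tfrac32(1+v^2-uv).
\end{aligned}
\end{equation}
Unused steps at the end of a trajectory are filled with idle blocks $(I,0,d_1)$.

\begin{lemma}\label{admissible}
There are absolute $\gamma_0,\ve_0\in(0,1/3)$ such that the following holds for $\gamma\le\gamma_0$, $\ve\le\ve_0$ and $\kappa\ge4$. Every block $(R,t,\tau d_j)$ with $j\in\{1,2\}$, $\tau\in[1,2]$, $\|t\|\le1$ and rotation angle at most $3\ve$ satisfies (A1)--(A3).
\end{lemma}
\begin{proof}
On the grid, $\tau f_j\in[1.4,3.4]$. The move changes left images by $O(\ve)$ and disparities by a factor $1+O(\ve)$. This gives (A1) and (A2).

Each grid node carries at least $n/32$ features of a cohort. By continuity and compactness in $\tau$, it suffices for (A3) to show that the sixteen regressors have no common null vector in the limit $\ve=0$. In that limit $z=y$ and $d/\ve=f:=\tau f_j$. A null vector is a matrix $[A,b]$ with $[A]_{33}=0$ such that, on the grid,
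\[
[Aw+fb]_{1:2}=(u,v)^\top[Aw+fb]_3 .
\]
Both sides have degree at most three, so they agree identically. Let $f_*\neq0$ be the quadratic part of $f$. The cubic terms give $[b]_3=0$. The quadratic terms give $f_*[b]_{1:2}=(u,v)^\top[Aw]_3$, whence $f_*(v[b]_1-u[b]_2)=0$. So $b=0$ and $[Aw]_3=0$, and then $A=0$.
\end{proof}

For $\tau\in[1,2]$, consider the two types of blocks
\[
\mathsf B_1(\tau)=(I,\ e_1/\tau,\ \tau d_1),\qquad \mathsf B_2(\tau)=(Q,\ e_2/\tau,\ \tau d_2).
\]
After the move, a landmark lies along $w+d_1e_1$ in the first type and along $w'+d_2e_2$ in the second. By \eqref{profiles}, its left image is exactly $(u+d_1,v)$ in both, for every $\tau$. Its new disparity is $\tau d_1$ or $\tau d_2/[w']_3$, respectively. The mean of all measurements of $\mathsf B_j(\tau)$ is therefore
\begin{equation}\label{lines}
\mu_0+\tau\mu_j,\qquad \|\mu_j\|^2\le Cn\ve^2=C\sigma^2N,
\end{equation}
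with \emph{the same} $\mu_0$ for both types.

The two lines \eqref{lines} meet at $\tau=0$, a scene at infinity. There the translation has a pole and the rotation has two values. This point is not admissible, but the next subsection reaches it by extrapolation.

\subsection{Indistinguishable mixtures}
For $a>1$, write $\rho_a=(\sqrt a+1)/(\sqrt a-1)$. Note that $\rho_2<6$.

\begin{lemma}\label{extrapolate}
For $a>1$ and an integer $D\ge1$, there is a finitely supported signed measure $\nu$ on $[1,a]$ with $1\le\|\nu\|\le\rho_a^D$ and $\int F\,d\nu=F(0)$ for all polynomials of degree at most $D$. There are also probability measures $\pi_\pm$ on $[1,a]$ with equal moments up to degree $D$ and
\[
\int\tau^{-1}d(\pi_+-\pi_-)\ge2a^{-1}\rho_a^{-D-1}.
\]
\end{lemma}
\begin{proof}
Let $\mathsf T_D$ be the Chebyshev polynomial of $[1,a]$. At its $D+1$ extremal points, place the Lagrange weights for evaluation at $0$. These weights alternate in sign, as do the values $\pm1$ of $\mathsf T_D$. Hence $\|\nu\|=|\mathsf T_D(0)|=(\rho_a^D+\rho_a^{-D})/2$.

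For the second claim, take $\nu$ for degree $D+1$. The measure $\tau\nu$ annihilates polynomials of degree at most $D$ and integrates $1/\tau$ to $1$. Its positive and negative parts have equal mass, at most $a\rho_a^{D+1}/2$. Normalize them.
\end{proof}

\begin{lemma}\label{matching}
Let $\pi_\pm$ be probability measures on a Euclidean ball of radius $\sigma B$, with equal moments up to degree $D\ge1$. Let $\mathbb P_\pm=\pi_\pm*\mathcal N(0,\sigma^2I)$. If
\begin{equation}\label{condition}
8Te^{6B^2}(4eB^2/D)^D\le1,
\end{equation}
then $\mathbb P_+^{\otimes S}$ and $\mathbb P_-^{\otimes S}$ are within total variation distance $1/2$ for every $S\le T$.
\end{lemma}
\begin{proof}
Scale to $\sigma=1$ and move the common mean to the origin, so that $\|\mu\|\le2B$ on the supports. Relative to $\mathcal N(0,I)$, the densities are $\ell_\pm(x)=\int e^{\mu^\top x-\|\mu\|^2/2}d\pi_\pm(\mu)$. Jensen's inequality gives $\ell_-\ge e^{-2B^2}$. With $\pi=\pi_+-\pi_-$,
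\[
\chi^2(\mathbb P_+\|\mathbb P_-)\le e^{2B^2}\iint e^{\mu^\top\mu'}d\pi(\mu)\,d\pi(\mu')\le4e^{2B^2}\sum_{j>D}\frac{(4B^2)^j}{j!}\le4e^{6B^2}\Big(\frac{4eB^2}D\Big)^D\le\frac1{2T}.
\]
The products thus have $\chi^2\le e^{1/2}-1<1$, and total variation is at most $\frac12\sqrt{\chi^2}$.
\end{proof}

We also need the usual reduction from estimation to testing.

\begin{lemma}\label{testing}
Suppose two priors on admissible trajectories give data laws within total variation distance $1/2$. Suppose the target lies in sets $\Omega_+$ and $\Omega_-$, respectively, with prior probability at least $0.9$. Then the minimax RMSE is at least ${\rm dist}(\Omega_+,\Omega_-)/6$.
\end{lemma}
\begin{proof}
Test by choosing the set nearer to the estimate. The two error probabilities sum to at least $1/2$. So under one of the priors, the estimate misses the target by at least half the distance with probability at least $0.15$.
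\end{proof}

\subsection{Accumulation along the trajectory}
\begin{proof}[Proof of the lower bounds in Theorem~\ref{main}]
Steps 1--4 need only $T\ge L$. Put $S=\lfloor T/L\rfloor\ge T/(2L)$. All blocks used below are admissible by Lemma~\ref{admissible}.

\emph{Step 1: the random-walk terms.} Compare $S$ copies of $\mathsf B_1(1)$ with $S$ copies of $\mathsf B_1(1+h)$, where $h=c/\sqrt{NS}\le1$. By \eqref{lines}, the mean vectors differ by at most $\sigma$ for small $c$, so the total variation is at most $1/2$. The attitudes agree, and the final positions differ by at least $Sh/2$.

Next compare $S$ idle blocks with $S$ blocks $(R,0,d_1)$, where $R$ turns about $e_3$ by $h=\min\{c\ve/\sqrt{NS},1/S\}$. The mean vectors differ by at most $Ch\sqrt{nS}\le\sigma$. The final attitudes differ by the angle $Sh\le1$. Lemma~\ref{testing} gives
\begin{equation}\label{diffusive}
\Raid\ge c\sqrt{T/N},\qquad \Rrot\ge c\min\{1,\ve\sqrt{T/N}\}.
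\end{equation}

\emph{Step 2: choice of degree.} All the means \eqref{lines} lie in a ball of radius $\sigma B$ with $B^2=C_0N$, for a constant $C_0$. Take $D=\lceil K\Lambda\rceil$ with $K\ge\max\{1,4e^2C_0\}$. Then
\[
(4eB^2/D)^D\le e^{-D}(N/\Lambda)^\Lambda\le e^{-KN}/T .
\]
Since $N\ge c$, a large constant $K$ ensures \eqref{condition}.

Put $\omega_0=6^{-D-1}$, so that $e^{-C\Lambda}\le\omega_0\le e^{-N}\le N^{-1/2}$. For \eqref{lawaid} and \eqref{lawrot}, it now suffices to prove
\begin{equation}\label{goal}
\Raid\ge cT\omega_0^5,\qquad \Rrot\ge c\min\{1,\ve T\omega_0^5\}.
\end{equation}
Let $T_0$ be a large constant. If $\omega_0\le T^{-1/8}$ or $T\le T_0$, then $T\omega_0^5\le C\sqrt{T/N}$, and \eqref{goal} follows from \eqref{diffusive}. So assume $\omega_0>T^{-1/8}$ and $T>T_0$. Then $N\le\log T$ and $S\omega_0^2\ge40$.

We use the following consequence of Chebyshev's inequality. If $S'\omega^2\ge40$, a sum of $S'$ independent $[0,1]$-valued variables lies within $S'\omega/4$ of its mean with probability at least $0.9$.

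\emph{Step 3: scale bias.} Take $\pi_\pm$ from Lemma~\ref{extrapolate} with $a=2$. Draw $S$ blocks $\mathsf B_1(\tau)$ with $\tau$ i.i.d.\ from $\pi_+$ or from $\pi_-$. The means \eqref{lines} are affine in $\tau$, so their moments match up to degree $D$, and Lemma~\ref{matching} applies. All attitudes equal $I$, so revealing them gives no information.

The final position is $-e_1\sum\tau^{-1}$. The mean of $\tau^{-1}$ differs between the priors by some $\omega\ge\omega_0$. Hence the final positions concentrate on two sets at distance $S\omega/2$. Lemma~\ref{testing} gives $\Raid\ge cT\omega_0$.

\emph{Step 4: attitude bias.} If $\ve^2T\ge N$, then \eqref{diffusive} already gives $\Rrot\ge c$. Assume therefore that $\ve^2<N/T\le(\log T)/T$.

Take $\nu$ from Lemma~\ref{extrapolate} with $a=2$. Let $\nu_j$ be its image under $\tau\mapsto\mathsf B_j(\tau)$. By \eqref{lines}, both $\nu_1$ and $\nu_2$ integrate a polynomial $F$ of the mean vector to $F(\mu_0)$ whenever $\deg F\le D$. Hence the positive and negative parts of
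\[
\omega(\nu_2-\nu_1),\qquad \omega=1/\|\nu\|\in[\omega_0,1],
\]
are probability measures on blocks whose mean vectors have equal moments up to degree $D$. Since $\int d\nu=1$, they give type 2 the probabilities $(1+\omega)/2$ and $(1-\omega)/2$.

Draw $S'=\min\{S,\lfloor1/(\phi\omega)\rfloor\}$ blocks i.i.d.\ from one of these measures, and then idle. Lemma~\ref{matching} applies again. For large $T_0$,
\[
S'\omega^2\ge\min\{S\omega_0^2,\ \omega_0/(2\phi)\}\ge40,
\]
because $\omega_0/\phi\ge cT^{3/8}/\sqrt{\log T}$.

The final attitude is a rotation about the axis of $Q$, by $-\phi$ times the number of type-2 blocks. The two mean angles differ by $\phi S'\omega\le1$. With probability at least $0.9$, each angle lies within a quarter of this difference from its mean. All these angles lie in an arc shorter than $\pi$, so Lemma~\ref{testing} gives
\[
\Rrot\ge c\phi S'\omega\ge c\min\{1,\ve T\omega_0\}.
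\]
This proves \eqref{goal}, and with it \eqref{lawaid} and \eqref{lawrot}.

\emph{Step 5: position.} Let $S_1=\lfloor T/(2L)\rfloor$ and $T_1=LS_1\ge T/4$. To any sequence of $S_1$ blocks, append $S_1$ blocks $(I,t,d_1)$ with a chosen $t\in\{0,-e_1,-e_2,-e_3\}$, and then idle. The appended measurements have a known law and can be simulated. The final position is $\xi_{T_1}-S_1W_{T_1}t$.

Apply a position estimator with worst-case RMSE $\mathcal R$ to all four extensions and take differences. This estimates each column of $W_{T_1}$ with RMSE at most $2\mathcal R/S_1$. Steps 1--4 bound this error from below, because they used only block trajectories. As $\Lambda$ increases with the horizon, $\cD_C$ at horizon $T_1$ is at least a quarter of its value at $T$. Hence $\Rpos\ge cT\min\{1,\ve\cD_C\}$. Together with $\Rpos\ge\Raid\ge c\cD_C$, this proves \eqref{lawpos}.
\end{proof}

\section{Triangulation and the exact drift constant}
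When the attitude is known, a single landmark determines a translation, and (A3) is unnecessary. In this setting the two constants in the exponent can be made to meet.

\begin{theorem}\label{sharp}
Fix $n,L\ge1$, $\sigma>0$, $0<\ve\le1/2$ and $\kappa>1$. Define $\Raid$ over all trajectories satisfying (A1) and (A2). As $T\to\infty$,
\[
\Raid=T\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{(1+o(1))\log T/\log\log T}.
\]
\end{theorem}
\begin{proof}
Write $\rho=\rho_\kappa$ and fix $a\in(0,1)$. Constants may now depend on all the fixed parameters.

For the upper bound, let $\mathsf T_D$ be the Chebyshev polynomial of $[\ve,\kappa\ve]$, and define the polynomial
\[
F(d)=\frac{1-\mathsf T_D(d)/\mathsf T_D(0)}d .
\]
On that interval, $|F(d)-1/d|\le2\rho^{-D}/\ve$. On $\mathbb C$, $|F(d)|\le C^D(1+|d|)^D$. Form $F^{\rm BE}$ with $s^2=2\sigma^2$, and triangulate by
\begin{equation}\label{triangulate}
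\hat p=F^{\rm BE}([y-x]_1)\Big(\frac{x+y}2\Big)^h+\frac{e_1}2 .
\end{equation}
The Gaussian vectors $y-x$ and $y+x$ are independent, and $p=((x^o+y^o)/2)^h/d^o+e_1/2$. The complex Gaussian $Z$ in \eqref{wick} has $\E|Z|^{2D}\le C^DD!$. Therefore
\[
\|\E\hat p-p\|\le C\rho^{-D},\qquad \E\|\hat p\|^2\le C^DD! .
\]

Take one landmark detected at KF $k-1$, with coordinates $p$ there and $p'$ in KF $k$. Then $\xi_k-\xi_{k-1}=W_{k-1}p-W_kp'$. Substitute \eqref{triangulate} and sum these independent increments. The RMSE is at most $CT\rho^{-D}+(TC^DD!)^{1/2}$. For $D=\lfloor(1-a)\log T/\log\log T\rfloor$, the second term is $T^{1-a/2+o(1)}$, which is negligible beside the first.

For the lower bound, use the blocks $(I,e_1/\tau,d\equiv\tau\ve)$ with $\tau\in[1,\kappa]$. They describe sideways motion past a wall and satisfy (A1) and (A2). The move shifts every left image by $(\ve,0)$, so the mean vector is affine in $\tau$ and lies in a fixed ball. For $D=\lceil(1+a)\log T/\log\log T\rceil$, the left side of \eqref{condition} is $T^{-a+o(1)}$.

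Take the priors of Lemma~\ref{extrapolate} on $[1,\kappa]$. Their means of $1/\tau$ differ by $\omega\ge c\rho^{-D}=T^{-o(1)}$, so $\lfloor T/L\rfloor\omega^2\to\infty$. Step 3 of the preceding proof gives $\Raid\ge cT\rho^{-D}$. Letting $a\to0$ completes the proof.
\end{proof}

The constant does not involve $n$, $L$, $\sigma$ or the baseline. Any fixed improvement in these changes only the $o(1)$ term. The theorem also explains why the order of bias correction has to grow with the trajectory.

\begin{corollary}
Fix the parameters of Theorem~\ref{sharp}, with $L=1$.
\begin{itemize}
\item[(a)] No triangulation rule is unbiased with bounded variance on the region (A2).
\item[(b)] Let $\hat t$ be any one-step translation estimator that does not depend on $T$ and has bounded second moment under (A1) and (A2). On some trajectory with constant attitude, the RMSE of $-\sum_k\hat t_k$ grows linearly in $T$.
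\end{itemize}
\end{corollary}
\begin{proof}
A rule as in (a) could replace \eqref{triangulate} and would give $\Raid=O(\sqrt T)$, which contradicts Theorem~\ref{sharp}. For (b), note that the lower bound of Theorem~\ref{sharp} uses only steps with $R=I$. If $\hat t$ were unbiased on all such steps, the same contradiction would follow. So it is biased on one of them, and we repeat that step.
\end{proof}

By part (a), the zero-mean triangulation error used in~\cite{source} can hold only approximately at a fixed noise level. Part (b) applies to every fixed PnP or two-frame bundle-adjustment solver whose output is restricted to a bounded set.

\section{Conclusion}
We bounded the minimax drift of stereo VO from both sides, for Gaussian noise of known variance, bounded tracks and the scenes of Section~\ref{overview}. Random-walk drift over $T$ KFs requires an effective feature count $N$ of order $\log T$. With that many features, a recursive PnP estimator based on the latest KF attains the optimal order. With far fewer, scale and attitude carry a bias that no algorithm can remove. For known attitude and fixed sensor parameters, the best drift is barely sublinear, and the depth ratio sets the constant in its exponent.

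These are worst-case results over motions with no smoothness prior, and the estimators have not been tested experimentally. The constants in Theorem~\ref{main} depend on the track length, so it does not measure the gain from very long tracks or loop closure. The sharp constant at the threshold, unknown noise variance, and the regime $\sigma/\ve\to\infty$ remain open.

\end{document}
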